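# EIGENVALUES AND CONVERGENCE OF MARKOV CHAINS UNDER RANDOM PERTURBATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Markov chain on $N$ states whose transition matrix has independent, unbiased errors in its rows. Each row is assumed to satisfy the Bernstein-type inequality obeyed by an empirical distribution of $n$ observations. Such a perturbation can have nearly maximal norm. We prove that, with high probability, its norm in the Bauer–Fike bound for an eigenvalue $\zeta$ can nevertheless be replaced by a constant multiple of $\sqrt{(1-|\zeta|)(\log N)/n}+(\log N)/n$. Consequently, if the chain has mixing time $T$ and $n\ge cT\log N$, then the perturbed chain is ergodic, with spectral gap at least of order $1/T$ and mixing time $O(T\log N)$. For $n\ge cT\log^6(NT)$, the mixing time is $O(T+T\log N/\log(n/T))$. Examples show that the eigenvalue bound, the threshold $T\log N$, and the last estimate have optimal order in the worst case. Neither reversibility nor any condition on the stationary distribution is assumed.

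*Keywords:* Markov chain; random perturbation; ergodicity coefficient; rate of convergence; eigenvalue sensitivity; empirical transition matrix

2020 Mathematics Subject Classification: Primary 60J10; Secondary 15B51; 60B20

## 1. Introduction

Most perturbation bounds for Markov chains measure the error $E$ in the transition kernel by a norm. For finite chains, the matrix-analytic bounds are compared in [5]. For uniformly ergodic chains, Mitrophanov [14] bounded the effect of $E$ by its norm times a quantity that measures the time to convergence. He also linked convergence estimates for finite chains to the conditioning of their eigenvalues. Later work has weakened the ergodicity assumption or changed the norm; see [12], [15], and the survey [17]. For a chain with mixing time $T$, the total variation bounds guarantee that fast convergence survives when $\|E\|$ is small compared with $1/T$.

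The two sources of error that motivate [14] are measurement and finite precision. Such errors are often random, or can be randomized, and they can be very large in norm. If each row of an $N\times N$ transition matrix is estimated from $n$ observations, then $\|E\|$ may be of order $\min\{1,\sqrt{N/n}\}$. The norm criterion then asks for about $NT^2$ observations per row. It is natural to ask how many are really needed for the estimated chain to inherit the convergence of the true one, and with it the sensitivity bounds of [14].

Three groups of results bear on this question. Matrix concentration applies when the sampling is adapted to the stationary distribution [2], [6], [10], [16], [20]. Sparse random chains have been analysed in specific exchangeable models [4], [7]. For an arbitrary chain, sharp bounds are known for the discounted or long-run average of a fixed reward [1], [3], [21]. To our knowledge, no comparable result is available for the eigenvalues or the mixing time of an arbitrary chain.

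We obtain such results for errors that are independent between rows and satisfy the condition (2.2) below. The main one, Theorem 3.1, compares the two resolvents throughout the complex plane. Near a point $\zeta$ of the unit disc, the perturbation affects the spectrum no more than one of norm
$$O\Big(\sqrt{(1-|\zeta|)(\log N)/n}+(\log N)/n\Big).$$
It follows that order $T\log N$ observations per row suffice for the estimated chain to converge at a geometric rate of order $1/T$, and this order is necessary for some chains. Above this threshold the mixing time grows by at most a factor of order $\log N$. For $n\ge cT\log^6(NT)$, we determine the worst-case factor up to a constant.

Section 2 describes the perturbations that we consider. Section 3 treats the eigenvalues, and Section 4 the rate of convergence and the mixing time. Section 5 gives the examples that establish optimality. The appendix compares our bounds with earlier ones.

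## 2. Preliminaries

Let $\mathcal S=\{1,\dots,N\}$, $N\ge2$, and let $P$ be a stochastic matrix on $\mathcal S$. Measures are row vectors with the $l_1$-norm $\|\cdot\|$, and $e_x$ is the unit mass at $x$. Functions are column vectors with the norm $\|\cdot\|_\infty$. Absolute values and inequalities for functions are taken pointwise. For a matrix, $\|\cdot\|$ is the maximum absolute row sum. The letter $c$ denotes absolute constants, whose values may change; we have not tried to optimize them.

The ergodicity coefficient $\tau(A)=\frac12\max_{x,y}\|(e_x-e_y)A\|$ of a stochastic matrix $A$ is submultiplicative. Put $\tau_m=\tau(P^m)$. We call $P$ *ergodic* if $P^k$ converges to a matrix $\Pi$ all of whose rows equal some $\pi$; transient states are allowed. In that case,
$$\tau_k\le\|P^k-\Pi\|\le2\tau_m^{\lfloor k/m\rfloor}.\tag{2.1}$$
The *mixing time* $t(P)=\min\{m\ge1:\tau_m\le\frac12\}$ is finite exactly when $P$ is ergodic. It also serves as a condition number: by [14, Corollary 3.2], every stochastic matrix $Q$ satisfies $\sup_k\|Q^k-P^k\|\le2t(P)\|Q-P\|$.

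For a complex function $h$, let $v_h=P|h|^2-|Ph|^2$. Thus $v_h(x)$ is the variance of $h$ under $P(x,\cdot)$.

**Definition 2.1.** Let $n>0$. A random stochastic matrix $\tilde P=P+E$ is a *perturbation of $P$ with precision $n$* if its rows are independent and
$$\mathbb E\exp\{n(Eh)(x)\}\le\exp\{nv_h(x)\}\tag{2.2}$$
for every $x\in\mathcal S$ and every real $h$ with $\|h\|_\infty\le\frac14$.

Condition (2.2) implies that $\mathbb E\tilde P=P$. It holds in the following cases, with the rows generated independently. In checking it, we may replace $h$ by $h-(Ph)(x)$, which is bounded by $\frac12$.

*Sampling.* Row $x$ is the empirical distribution of $n_x\ge n$ independent observations whose laws have average $P(x,\cdot)$, where $n_x$ is nonrandom. Then (2.2) follows from $e^u\le1+u+u^2$ for $|u|\le1$.

*Random rounding.* Divide $[0,1)$ into consecutive intervals of lengths $P(x,y)$, $y\in\mathcal S$. Draw one uniform point from each interval $[(i-1)/n,i/n)$, $1\le i\le n$, and let $\tilde P(x,y)$ be the fraction of the points that fall in the $y$th interval. This is a special case of sampling. The entries of $\tilde P$ are multiples of $1/n$ and lie within $2/n$ of those of $P$.

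*Relative errors.* Suppose that $P(x,x)\ge\frac12$ for all $x$ and that the off-diagonal entries are at most $p$. Multiply these entries by $1+\xi_{xy}$, where the $\xi_{xy}$ are independent, centred, and bounded in modulus by $\sigma\le1$, and adjust the diagonal. Since $\sum_yP(x,y)(h(y)-h(x))^2\le2v_h(x)$, Hoeffding's lemma gives (2.2) with $n=1/(p\sigma^2)$.

Transition counts taken from a single trajectory have dependent rows and are not covered by the definition.

For real $h\ne0$ and $u>0$, apply (2.2) to $\pm\lambda h$ with $\lambda=\min\{\sqrt{u/(nv_h(x))},\,1/(4\|h\|_\infty)\}$. Markov's inequality gives
$$\mathbb P\Big\{|(Eh)(x)|>2\sqrt{uv_h(x)/n}+4u\|h\|_\infty/n\Big\}\le2e^{-u}.\tag{2.3}$$

In Sections 3 and 4, $\tilde P$ is a perturbation of $P$ with precision $n$. We fix $\delta\in(0,1)$ and put
$$\varepsilon=\frac{10^4\log(N/\delta)}{n}.$$

## 3. Perturbation bounds for the eigenvalues

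For $\zeta\in\mathbb C$ outside the spectrum of $P$, define
$$R(\zeta)=(\zeta I-P)^{-1},\qquad K(\zeta)=\|R(\zeta)\|,\qquad\theta(\zeta)=\sqrt{\varepsilon K(\zeta)\big(1+(1-|\zeta|)_+K(\zeta)\big)}.$$
Let $\mathcal G$ be the open set of such $\zeta$ for which $\theta(\zeta)<\frac1{16}$. Write $\tilde R(\zeta)=(\zeta I-\tilde P)^{-1}$. Let $\mathcal F$ consist of the indicator functions of the $N$ states and one further nonrandom function $f_0$, which is arbitrary.

**Theorem 3.1.** *With probability at least $1-\delta$, the following statements hold.*

(i) *The matrix $\tilde P$ has no eigenvalue in $\mathcal G$.*

(ii) *Every simple closed contour in $\mathcal G$ encloses equally many eigenvalues of $P$ and of $\tilde P$, counted with algebraic multiplicity.*

(iii) *For all $\zeta\in\mathcal G$ and $f\in\mathcal F$,*
$$\|\tilde R(\zeta)f-R(\zeta)f\|_\infty\le16\,\theta(\zeta)K(\zeta)\|f\|_\infty.\tag{3.1}$$

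We would like to apply (2.3) to $\tilde R(\zeta)f$, but this function depends on $E$. However, it depends on row $x$ only through its own value at $x$. Agarwal, Kakade, and Yang [1] used this observation for discounted value functions. We combine it with a bound on the size of polynomial families, which treats all $\zeta$ at once at a cost depending only on $N$. The use of sign patterns for such purposes is familiar from learning theory [8].

**Lemma 3.1.** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^N$, and let $p:\mathbb R^5\to\mathbb R^N$ be a polynomial map of degree at most $N$. There is a set $\mathcal N$ of at most $N^{46}$ vectors with the following property. If a linear functional $\phi$ satisfies $|\phi(h)|\le\|h\|_*$ for all $h\in\mathcal N$, then $|\phi(h)|\le3\|h\|_*$ for all $h$ in the range of $p$.*

*Proof.* By Auerbach's lemma, there is a basis $b_1,\dots,b_N$ of unit vectors whose coordinate functionals have norm 1. Write $p=\sum_ip_ib_i$, and consider the polynomials
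$$Np_i-jp_l,\qquad1\le i,l\le N,\quad j\in\{-N,\dots,N\}.$$
A family of $M$ real polynomials of degree at most $D$ in $d$ variables, with $M\ge d\ge2$, has at most $(50DM/d)^d$ sign patterns in $\{-,0,+\}^M$ [13, Theorem 6.2.1]. Our family has at most $3N^3$ members, and so it has at most $(30N^4)^5\le N^{45}$ patterns.

At a point where $p\ne0$, the pattern determines the least index $l$ maximizing $|p_l|$. It also determines, for each $i$, an interval of length $1/N$ containing $p_i/p_l$. For each such pattern, choose one value $q'$ of $p/p_l$. Let $\mathcal N$ consist of these vectors and the $b_i$.

If $q$ is another value of $p/p_l$ with the same pattern, then $q-q'=\sum_ia_ib_i$ with $|a_i|\le1/N$. Moreover, $\|q\|_*\ge1$, because the $l$th coordinate of $q$ is 1. Hence
$$|\phi(q)|\le\|q'\|_*+1\le\|q\|_*+2\le3\|q\|_*.$$
The claim follows by homogeneity. ∎

**Lemma 3.2.** *Put $P_s=P+sE$. With probability at least $1-\delta$, the inequality*
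$$|Eg|\le\sqrt{\varepsilon v_g}+\varepsilon\|g\|_\infty\tag{3.2}$$
*holds for all functions $g=(\zeta I-P_s)^{-1}f$, where $f\in\mathcal F$, $s\in[0,1]$, and $\zeta$ is not an eigenvalue of $P_s$.*

*Proof.* Fix $x$ and $f$. Let $A(\zeta,s)$ be the matrix $\zeta I-P_s$ with row $x$ replaced by $e_x$. For $z\in\mathbb C$, let $f^z$ be $f$ with its value at $x$ replaced by $z$. Define
$$p(\zeta,z,s)=\operatorname{adj}(A(\zeta,s))\,f^z.$$
The real and imaginary parts of $p$ are polynomial maps of degree at most $N$ in five real variables. Their coefficients do not depend on row $x$ of $\tilde P$.

Condition on the other rows and put $u=51\log(N/\delta)$. Apply Lemma 3.1 to $\operatorname{Re}p$ and $\operatorname{Im}p$, with
$$\|h\|_*=2\sqrt{uv_h(x)/n}+4u\|h\|_\infty/n,\qquad\phi(h)=(Eh)(x).$$
By (2.3), outside an event of probability at most $4N^{46}e^{-u}$, all values of $p$ satisfy
$$|(Ep)(x)|\le12\sqrt{uv_p(x)/n}+24u\|p\|_\infty/n\le\sqrt{\varepsilon v_p(x)}+\varepsilon\|p\|_\infty.\tag{3.3}$$
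There are at most $N^3$ pairs $(x,f)$, and $4N^{49}e^{-u}\le\delta$. We may therefore assume that (3.3) holds for all of them.

Let $g$ be as in the statement. Then $A(\zeta,s)g=f^{g(x)}$, so that
$$p(\zeta,g(x),s)=\det(A(\zeta,s))\,g.$$
If the determinant is nonzero, then (3.3) gives (3.2) at $x$. For fixed $s$, the determinant is a monic polynomial in $\zeta$. Its finitely many zeros are covered by continuity of $g$ in $\zeta$. ∎

The next lemma is deterministic. It uses the fact, exploited for value functions in [3], that one-step variances telescope along the chain.

**Lemma 3.3.** *Let $\zeta\in\mathcal G$, and suppose that $(\zeta I-P)g=f+w$, where $|w|\le\sqrt{\varepsilon v_g}+\varepsilon\|g\|_\infty$. Then*
$$\|g\|_\infty\le2K(\zeta)\|f\|_\infty,\qquad\|g-R(\zeta)f\|_\infty\le16\,\theta(\zeta)K(\zeta)\|f\|_\infty.$$

*Proof.* Write $K=K(\zeta)$ and $\theta=\theta(\zeta)$, and put
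$$b=(1-|\zeta|)_+,\qquad a=b+K^{-1},\qquad H=\max\{\|g\|_\infty,K\|f\|_\infty\}.$$
Then $\theta=K\sqrt{a\varepsilon}$ and $K\varepsilon\le\theta^2$. The matrix
$$M=a\sum_{k\ge0}(1+a)^{-k-1}P^k$$
is stochastic, and $M(P-I)=a(M-I)$. Let $\alpha=\|M|w|\|_\infty$.

Since $Pg=\zeta g-f-w$, we have $|g|-|Pg|\le aH+|w|$. Therefore
$$v_g=(P-I)|g|^2+|g|^2-|Pg|^2\le(P-I)|g|^2+2H(aH+|w|).$$
Applying $M$ gives $Mv_g\le3aH^2+2H\alpha$. By the assumption on $w$ and Jensen's inequality,
$$\alpha\le H\sqrt{3a\varepsilon}+\sqrt{2\varepsilon H\alpha}+\varepsilon H\le H\sqrt{3a\varepsilon}+\tfrac12\alpha+2\varepsilon H.$$
Thus
$$\alpha\le(2\sqrt{3a\varepsilon}+4\varepsilon)H.\tag{3.4}$$

Choose $\zeta'$ with $|\zeta'|\ge1+a$ and $|\zeta'-\zeta|\le a+b$. The Neumann series shows that $\|R(\zeta')w\|_\infty\le\alpha/a$. The identity $R(\zeta)=(I+(\zeta'-\zeta)R(\zeta))R(\zeta')$ and (3.4) now give
$$\|R(\zeta)w\|_\infty\le\frac{1+(a+b)K}{a}\,\alpha=2K\alpha\le(4\sqrt3\,\theta+8\theta^2)H\le8\theta H.$$
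As $g=R(\zeta)f+R(\zeta)w$ and $8\theta\le\frac12$, it follows that $H\le2K\|f\|_\infty$. This proves both bounds. ∎

*Proof of Theorem 3.1.* We work on the event of Lemma 3.2. Let $s\in[0,1]$, and suppose that $\zeta\in\mathcal G$ is not an eigenvalue of $P_s$. For $f\in\mathcal F$, Lemma 3.3 applies to $g=(\zeta I-P_s)^{-1}f$ with $w=sEg$. Taking $f$ to be an indicator function, we obtain
$$|(\zeta I-P_s)^{-1}(x,y)|\le2K(\zeta),\qquad x,y\in\mathcal S.\tag{3.5}$$

A resolvent is unbounded near each eigenvalue, whereas $K$ is locally bounded on the open set $\mathcal G$. Hence no $P_s$ has an eigenvalue in $\mathcal G$. The case $s=1$ gives (i) and (iii). The eigenvalues of $P_s$ move continuously with $s$ and never meet a contour in $\mathcal G$, which gives (ii). ∎

**Corollary 3.1.** *On the event of Theorem 3.1, each eigenvalue $\zeta$ of $\tilde P$ is an eigenvalue of $P+F$ for some complex matrix $F$, depending on $\zeta$, with*
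$$\|F\|\le16\sqrt{\varepsilon(1-|\zeta|)}+256\varepsilon.\tag{3.6}$$
*In particular, if $P=W^{-1}\operatorname{diag}(\beta_1,\dots,\beta_N)W$ and $\kappa(W)=\|W\|\|W^{-1}\|$, then*
$$\min_j|\zeta-\beta_j|\le\kappa(W)\Big(16\sqrt{\varepsilon(1-|\zeta|)}+256\varepsilon\Big).\tag{3.7}$$

*Proof.* If $\zeta$ is an eigenvalue of $P$, take $F=0$. Otherwise $\theta(\zeta)\ge\frac1{16}$, that is,
$$K^{-2}\le256\varepsilon(1-|\zeta|+K^{-1}),\qquad K=K(\zeta).$$
Hence $K^{-1}$ is at most the right-hand side of (3.6). Choose $g$ and $y$ with $\|g\|_\infty=g(y)=1$ and $\|(\zeta I-P)g\|_\infty=K^{-1}$. The rank-one matrix $F=(\zeta I-P)g\,e_y$ has norm $K^{-1}$ and satisfies $(P+F)g=\zeta g$.

Finally, (3.7) follows from the Bauer–Fike inequality $\min_j|\zeta-\beta_j|\le\kappa(W)\|F\|$ [9, Chapter 6]. ∎

**Remark 3.1.** Bound (3.7) is the counterpart for random errors of [14, Equation (4.3)]. It improves as $\zeta$ approaches the unit circle, which is where the eigenvalues that govern convergence lie. This is why the thresholds in the next section are linear in the mixing time.

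## 4. The rate of convergence and the mixing time

For an arbitrary perturbation, [14, Equation (3.17)] gives
$$\tau(\tilde P^m)\le\tau_m+m\|E\|.\tag{4.1}$$
The following theorem shows that, for the geometric rate, $m\|E\|$ can be replaced by $56\sqrt{m\varepsilon}$.

**Theorem 4.1.** *On the event of Theorem 3.1, the following holds for all integers $m\ge1$ and all $d\ge56\sqrt{m\varepsilon}$ such that $\tau_m+2d\le1$. The matrix $\tilde P$ is ergodic, and its stationary distribution $\tilde\pi$ satisfies*
$$\|e_x\tilde P^k-\tilde\pi\|\le\frac{6N^2}{d}\,(\tau_m+d)^{k/m},\qquad x\in\mathcal S,\ k\ge0.\tag{4.2}$$

*Proof.* Put $r=(\tau_m+d)^{1/m}$ and $m'=(1-r^m)/(1-r)$, so that $m'\le m$. By (2.1), the unit eigenvalue of $P$ is simple, and the other $N-1$ eigenvalues lie inside the circle $\Gamma=\{|\zeta|=r\}$. For $|\zeta|\ge r$ and $\zeta\ne1$,
$$R(\zeta)=\frac{\Pi}{\zeta-1}+\sum_{k\ge0}\zeta^{-k-1}(P^k-\Pi).$$
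Summing over blocks of length $m$ and using (2.1), we find that
$$K(\zeta)\le\frac1{|\zeta-1|}+\frac{2m'}{d}.\tag{4.3}$$

Since $1-r^m\ge d$, we have $K\le3m'/d$ and $(1-r)K\le3/d$ on $\Gamma$. Hence $\theta^2\le12m\varepsilon/d^2<1/256$ there, and $\Gamma\subset\mathcal G$. By Theorem 3.1(ii), $\tilde P$ has $N-1$ eigenvalues inside $\Gamma$. The remaining one is 1, and so $\tilde P$ is ergodic.

To bound its powers, we integrate Cauchy's formula by parts, as in [11]. With $q(\zeta)=\tilde R(\zeta)(x,y)$,
$$\tilde P^k(x,y)-\tilde\pi(y)=\frac1{2\pi i}\oint_\Gamma\zeta^kq(\zeta)\,d\zeta=-\frac1{2\pi i}\oint_\Gamma\frac{\zeta^{k+1}}{k+1}\,q'(\zeta)\,d\zeta.$$
Spijker's lemma [19] states that a quotient $q$ of two polynomials of degree at most $N$, without poles on a circle $\Gamma$, satisfies
$$\oint_\Gamma|q'|\,|d\zeta|\le2\pi N\max_\Gamma|q|.$$
By (3.5), $|q|\le6m/d$ on $\Gamma$. Summing over $y$ gives (4.2) for $k\ge m$. For $k<m$, the right-hand side of (4.2) exceeds 2. ∎

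**Corollary 4.1.** *There is an absolute constant $c$ with the following property. If $P$ is ergodic, $T=t(P)$, and*
$$n\ge cT\log(N/\delta),\tag{4.4}$$
*then, with probability at least $1-\delta$, the matrix $\tilde P$ is ergodic and*
$$\|e_x\tilde P^k-\tilde\pi\|\le24N^2(3/4)^{k/T},\qquad x\in\mathcal S,\ k\ge0.\tag{4.5}$$
*On this event, the nonunit eigenvalues of $\tilde P$ have modulus at most $1-1/(4T)$, and*
$$t(\tilde P)\le cT\log N,\qquad|\tilde\pi f_0-\pi f_0|\le224\sqrt{T\varepsilon}\,\|f_0\|_\infty.\tag{4.6}$$

*Proof.* For large $c$, (4.4) implies that $56\sqrt{T\varepsilon}\le\frac14$. Theorem 4.1 with $m=T$ and $d=\frac14$ gives (4.5). The bound on $t(\tilde P)$ follows, and so does the bound on the eigenvalues, because $(3/4)^{1/T}\le1-1/(4T)$.

On the circle $|\zeta-1|=1/(8T)$, (4.3) gives $K\le16T$ and $\theta\le7\sqrt{T\varepsilon}<\frac1{16}$. The only eigenvalue of $P$ or $\tilde P$ inside this circle is 1. The residue of $\tilde Rf_0-Rf_0$ at 1 is the constant function $\tilde\pi f_0-\pi f_0$. Integrating over the circle and using (3.1) proves the last bound. ∎

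The factor $\log N$ in (4.6) cannot simply be removed, since a chain with few transitions per state needs time to spread out. The next theorem shows how it decreases as $n$ grows.

**Theorem 4.2.** *There is an absolute constant $c$ with the following property. Let $P$ be ergodic, let $T=t(P)$, and let $J$ be an integer with $1\le J\le\log_2N$. If*
$$n\ge cJ^4N^{1/J}\,T\log(NT/\delta),\tag{4.7}$$
*then $t(\tilde P)\le128JT$ with probability at least $1-\delta$.*

The proof works with paths. Fix an integer $L\ge1$, and call the elements of $\{0,\dots,L\}\times\mathcal S$ *points*. A path visits $(k,z)$ if it is in state $z$ at time $k$. The following lemma says that the two chains have similar probabilities of avoiding a set of points, provided that the perturbed chain is spread out relative to the size of the set. The set may depend on $\tilde P$.

**Lemma 4.1.** *Let $0<\lambda\le\frac12$ and $\Lambda=\log(2NL/\delta)$. With probability at least $1-\delta$, the following holds for every set $\mathcal U$ of points, every time $s\le L$, and every distribution $q$.*

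*Start the chains with matrices $P$ and $\tilde P$ from $q$ at time $s$. Let $p$ and $\tilde p$ be their probabilities of avoiding $\mathcal U$ during $[s,L]$. Let $\mu_k(z)$ be the probability that the second chain avoids $\mathcal U$ during $[s,k]$ and visits $(k,z)$. If $\mu_k(z)\le\eta$ for all $k\in[s,L]$ and all $z$, then*
$$|\tilde p-p|\le\lambda+\frac{4L\Lambda(1+6\eta|\mathcal U|)}{\lambda n}.\tag{4.8}$$

*Proof.* The case $\mathcal U=\varnothing$ is trivial, so fix a nonempty $\mathcal U$. Let $h_k(z)$ be the probability that the unperturbed chain, started at $(k,z)$, avoids $\mathcal U$ during $[k,L]$. Thus $h_k(z)=0$ if $(k,z)\in\mathcal U$. Otherwise $h_k(z)=(Ph_{k+1})(z)$ for $k<L$, and $h_L(z)=1$.

For $\sigma=\pm1$, put $\psi_\sigma(a)=\sigma a-\lambda a^2$. On $[0,1]$, this function is bounded by 2 and is 2-Lipschitz. Also, $P\psi_\sigma(h)=\psi_\sigma(Ph)-\lambda v_h$. Applying (2.2) to $\frac\lambda4\psi_\sigma(h_k)$, we see that the variable
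$$\frac{\lambda n}{4}\big(\tilde P\psi_\sigma(h_k)-\psi_\sigma(Ph_k)\big)(z)$$
has exponential moment at most 1. Let $Z(z)$ be its maximum over $\sigma=\pm1$ and $1\le k\le L$, and put $Y(z)=(Z(z)-\Lambda)_+$.

The variables $Y(z)$ are independent, and $\mathbb P\{Y(z)>u\}\le e^{-u}/N$ for $u\ge0$. Hence $\mathbb Ee^{Y(z)/2}\le1+1/N$, and the inequality
$$\sum_zY(z)\le6|\mathcal U|\Lambda\tag{4.9}$$
fails with probability at most $e^{1-3|\mathcal U|\Lambda}$. There are at most $e^{j\Lambda}$ sets of $j$ points, and $\sum_{j\ge1}e^{1-2j\Lambda}\le\delta$. We may therefore assume that (4.9) holds for all $\mathcal U$.

Since $\psi_\sigma(0)=0$, for $s\le k<L$ we have
$$\mu_{k+1}\psi_\sigma(h_{k+1})=\mu_k\tilde P\psi_\sigma(h_{k+1})\le\mu_k\psi_\sigma(h_k)+\frac4{\lambda n}\,\mu_kZ.$$
By (4.9), $\mu_kZ\le\Lambda(1+6\eta|\mathcal U|)$. Sum over $k$, and note that $\mu_L\psi_\sigma(h_L)=(\sigma-\lambda)\tilde p$ and $\mu_s\psi_\sigma(h_s)\le\sigma p$. The two choices of $\sigma$ give (4.8). ∎

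*Proof of Theorem 4.2.* Put $D=N^{1/J}\ge2$, $L=32JT$, and $\lambda=1/(128J)$. Fix a realization of $\tilde P$ for which the conclusion of Lemma 4.1 holds. It suffices to prove that $\tilde\tau:=\tau(\tilde P^L)\le\frac{13}{16}$, because $(13/16)^4<\frac12$.

Choose states $x_+,x_-$ and a set $\mathcal A$ such that $\tilde\tau=\tilde P^L(x_+,\mathcal A)-\tilde P^L(x_-,\mathcal A)$. Let $\mathbf P_\pm$ be the law of the perturbed chain started at $x_\pm$. Give the point $(k,z)$ the sign $+$ if $\tilde P^{L-k}(z,\mathcal A)\ge\frac12$, and the sign $-$ otherwise. Along the perturbed chain, these probabilities form a $[0,1]$-valued martingale. The maximal inequality gives
$$\sum_{\sigma=\pm}\mathbf P_\sigma\{\text{some point of sign }-\sigma\text{ is visited}\}\le2(1-\tilde\tau).\tag{4.10}$$

We next construct small sets whose avoidance keeps the chain spread out. Let $\sigma=\pm$, $s\in\{0,T,\dots,L-T\}$, and $1\le j<J$. Going through the times $k=s,\dots,L$ in order, select $(k,z)$ if
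$$\mathbf P_\sigma\{(k,z)\text{ is visited, and no selected point is visited during }[s,k-1]\}>D^{-j}.$$
The displayed events are disjoint for distinct selected points, so at most $D^j$ points are selected. This is done separately for each triple $(\sigma,s,j)$.

Put $\mathcal V_0=\varnothing$. For $1\le j<J$, obtain $\mathcal V_j$ from $\mathcal V_{j-1}$ by adding the points selected for this $j$ and all $\sigma$ and $s$. Finally, put $\mathcal V_J=\mathcal V_{J-1}\cup(\{L\}\times\mathcal S)$. Then $|\mathcal V_j|\le129JD^j$ for all $j$.

For a path, let $\ell(s)$ be the least $j$ such that $\mathcal V_j$ is visited during $[s,L]$. The function $\ell$ is nondecreasing and takes values in $\{1,\dots,J\}$. By averaging, we can fix $s\in\{0,T,\dots,L-T\}$ such that
$$\sum_{\sigma=\pm}\mathbf P_\sigma\{\ell(s)\ne\ell(s+T)\}\le\frac{2J}{32J}=\frac1{16}.\tag{4.11}$$

Let $\mathbf Q_\sigma$ be the law of the chain that starts at $x_\sigma$, uses $\tilde P$ until time $s$, and uses $P$ afterwards. Suppose that $\mathcal V_{j-1}\subseteq\mathcal U\subseteq\mathcal V_j$. By construction, Lemma 4.1 applies with $q=e_{x_\sigma}\tilde P^s$ and $\eta=D^{1-j}$, and $\eta|\mathcal U|\le129JD$. For large $c$, (4.7) makes the right-hand side of (4.8) at most $2\lambda$. Thus the probabilities of avoiding $\mathcal U$ during $[s,L]$ under $\mathbf P_\sigma$ and $\mathbf Q_\sigma$ differ by at most $2\lambda$.

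Let $B_j^\sigma$ be the event that

- $\mathcal V_{j-1}$ is avoided during $[s,L]$, and
- $\mathcal V_j$ is visited during $[s+T,L]$, and every such visit is at a point of sign $\sigma$.

This is the difference of two nested avoidance events of the kind just considered. Indeed, we add to $\mathcal V_{j-1}$ either the points of $\mathcal V_j$ of sign $-\sigma$ at times in $[s+T,L]$, or all points of $\mathcal V_j$ at those times. Hence $|\mathbf P_\sigma(B_j^\sigma)-\mathbf Q_\sigma(B_j^\sigma)|\le4\lambda$.

The events $B_1^\sigma,\dots,B_J^\sigma$ are disjoint, since $\ell(s+T)=j$ on $B_j^\sigma$. Their union contains every path that has $\ell(s)=\ell(s+T)$ and visits only points of sign $\sigma$. By (4.10) and (4.11),
$$\sum_{\sigma=\pm}\mathbf Q_\sigma\Big(\bigcup_jB_j^\sigma\Big)\ge2\tilde\tau-\frac1{16}-8J\lambda=2\tilde\tau-\frac18.\tag{4.12}$$

On the other hand, $\bigcup_jB_j^\sigma$ is contained in the event $B^\sigma$ that all points of $\mathcal V_{\ell(s+T)}$ visited during $[s+T,L]$ have sign $\sigma$. The events $B^+$ and $B^-$ are disjoint and depend only on the path during $[s+T,L]$. Under both $\mathbf Q_+$ and $\mathbf Q_-$, the chain uses $P$ from time $s$ on. Therefore
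$$\mathbf Q_+(B^+)+\mathbf Q_-(B^-)\le1+\mathbf Q_+(B^+)-\mathbf Q_-(B^+)\le1+\tau_T\le\tfrac32.$$
Together with (4.12), this gives $\tilde\tau\le\frac{13}{16}$. ∎

**Corollary 4.2.** *There is an absolute constant $c$ such that, if $P$ is ergodic, $T=t(P)$, and $n\ge cT\log^6(NT/\delta)$, then, with probability at least $1-\delta$,*
$$t(\tilde P)\le128\,T\left\lceil\frac{6\log N}{\log(n/T)}\right\rceil.\tag{4.13}$$

*Proof.* Take $J=\lceil6\log N/\log(n/T)\rceil$, so that $N^{1/J}\le(n/T)^{1/6}$. For large $c$, we have $J\le\log_2N$, and the assumption on $n$ implies (4.7). ∎

**Remark 4.1.** For fixed $\delta$, Corollary 4.1 applies to random rounding with $\log_2T+\log_2\log N+O(1)$ binary digits. Arbitrary rounding can require exponentially more digits. If every entry of $P$ is $1/N$ and $n\le N/2$, then rounding the entries to $0$ or $1/n$ can produce two closed classes.

## 5. Examples

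In this section, each row of $\tilde P$ is the empirical distribution of $n$ independent observations from the corresponding row of $P$. Let $T\ge4$ be an integer and put $p=1/T$. 'With high probability' refers to $N\to\infty$, uniformly in $T$ and $n$ in the stated ranges.

**Example 5.1.** Let state 1 be absorbing. From any other state, let the chain move to 1 with probability $p$ and otherwise stay. Then $\tau_m=(1-p)^m$, so that $T/2\le t(P)\le T$. The eigenvalues are 1 and $1-p$, and the left eigenvectors $e_1$ and $e_x-e_1$ give $\kappa(W)=4$. The eigenvalues of $\tilde P$ are 1 and $1-B_x/n$, $x\ne1$, where the $B_x$ are independent binomial variables with parameters $n$ and $p$.

If $n\le\frac14T\log N$, then $\mathbb P\{B_x=0\}\ge e^{-2np}\ge N^{-1/2}$. With high probability, $\tilde P$ has a second absorbing state and is not ergodic. Thus the order of the threshold (4.4) cannot be lowered.

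Now let $n\ge T\log N$. Slud's inequality [18] states that, for $p\le\frac14$ and integers $k\in[np,n]$, the probability $\mathbb P\{B_x\ge k\}$ is at least the standard normal tail at $(k-np)/\sqrt{np(1-p)}$. For large $N$, it gives
$$\mathbb P\Big\{B_x\ge np+\tfrac12\sqrt{np\log N}\Big\}\ge N^{-2/3}.$$
With high probability, some eigenvalue $\zeta=1-p-d$ of $\tilde P$ therefore lies at distance $d\ge\frac12\sqrt{p(\log N)/n}$ from the spectrum of $P$. Since $(\log N)/n\le p$, this implies that
$$d\ge\sqrt{\frac{(1-|\zeta|)\log N}{6n}}.$$
Hence the first term in (3.7) has the correct order.

The second term is also needed. For odd $N$, pair the states other than 1, and replace each holding step by a move to the partner state. The eigenvalues are now 1 and $\pm(1-p)$. The left eigenvectors $e_1$, $e_x+e_{x'}-2e_1$, and $e_x-e_{x'}$ give $\kappa(W)=8$. If $n=\lfloor\frac18T\log N\rfloor$, then, with high probability, some pair is closed under $\tilde P$. This produces the eigenvalue $-1$, whose distance $p$ from the spectrum of $P$ is of order $(\log N)/n$.

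**Example 5.2.** At each step, let the chain jump to a uniformly chosen state with probability $p$ and otherwise stay. Again $T/2\le t(P)\le T$. Suppose that $n\ge6T\log N$. By Chernoff's bound, with high probability every row has at most $d=2n/T$ observed jumps.

Put $k=\lfloor\log N/(3\log d)\rfloor$. Following the observed jumps for $k$ generations from states 1 and 2 reveals at most $4N^{1/3}$ uniformly chosen states. With high probability, these are distinct and differ from 1 and 2. The perturbed chains started at 1 and 2 then remain in disjoint sets until one of them has made more than $k$ jumps.

Each step is a jump with probability at most $2/T$. By Markov's inequality,
$$\tau(\tilde P^m)\ge1-\frac{4m}{T(k+1)}.$$
Consequently,
$$t(\tilde P)\ge\frac T8\max\Big\{1,\frac{\log N}{3\log(2n/T)}\Big\}.$$

Thus (4.13) is optimal up to a constant factor. For fixed $\delta$ and for $n$ between the thresholds of Corollaries 4.1 and 4.2, this lower bound and (4.6) differ by a factor of at most $O(\log\log(NT))$. We have not closed that gap.

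## Appendix A. Comparison with earlier bounds

*Bounds in the total variation norm.* Split $\mathcal S$ into two equal halves. With probability $1/T$, let the chain choose a uniform state of $\mathcal S$, and otherwise a uniform state of its current half. Then $\tau_m\ge1-m/T$, so (4.1) is informative only if $\|E\|<1/T$. Under sampling, $\|E\|$ is of order $\min\{1,\sqrt{N/n}\}$. Hence (4.1) requires $n$ of order $NT^2$, whereas Corollary 4.1 requires order $T\log N$.

The bounds of [14] do, however, hold for all perturbations and for general state spaces. They also control $\|\tilde\pi-\pi\|$, which need not be small under (4.4).

*Bounds in $l_2(\pi)$.* Hsu et al. [10] and Wolfer and Kontorovich [20] estimate the spectral gap and the pseudo-spectral gap from a trajectory. There, row $x$ is observed in proportion to $\pi(x)$, and the required length grows as $1/\min_x\pi(x)$. The sparsification algorithms of [2] and [6] use fewer transitions than we do, but they adapt to the matrix and work with its stationary flows.

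With equally precise rows, the error need not be small in $l_2(\pi)$. Let every row of $P$ equal $\pi$, where $\pi(1)=\frac12$ and the remaining mass is uniform, and take $n<N$ observations per row. With probability $1-2^{-n}$, we have $\tilde P(1,y)\ge1/n$ for some $y\ne1$. The norm of $E$ on $l_2(\pi)$ is then at least $\sqrt{N-1}/(2n)$. Here $t(P)=1$, so Corollary 4.1 applies with $n$ of order $\log N$.

*Bounds for a fixed reward.* The results of [1] and [3] concern discounted values, which correspond to $\tilde R(\zeta)f$ for real $\zeta>1$. Zurek and Chen [21] also treat long-run averages. For sampling, their policy evaluation theorem contains the second bound in (4.6) up to logarithmic factors, with the span of the solution of Poisson's equation in place of $T$. We claim no essential novelty for that bound. These results do not locate the eigenvalues of $\tilde P$ or assert that it is ergodic. For that purpose we need the resolvent inside the unit disc, uniformly in $\zeta$, which Theorem 3.1 provides.
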